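# Limits on the Speedup over Sampling in Trees for Lipschitz Summations

Claude

*Autonomous unpublished manuscript*

## Abstract

Holmes, Gray and Isbell accelerate summations over a dataset by using the leaves of a $kd$-tree as Monte Carlo strata. We determine, up to logarithms, how many summand evaluations any other method can save. The setting is a single sum over an arbitrary dataset of $n$ points in $\mathbb R^d$, with worst-case root mean square error over Lipschitz summands and free preprocessing.

Every adaptive randomized algorithm with $m$ evaluations is matched by a suitable axis-parallel tree with $O(md^3\log^4 2d)$ evaluations, if importance weights are allowed inside the leaves. Uniform sampling in the leaves adds $O(md\log 2n)$. The exponent 3 is optimal: we construct a dataset on which every such tree needs $\Omega(md^3/\log^2d)$ evaluations. With random weighted strata of arbitrary shape, the cost falls to $O(m\min\{d\log 2d,\log 2m\})$, and a second dataset forces $\Omega(md)=\Omega(m\log m)$. Both examples have $d$ large and $m$ exponential in $d$, and they apply to strata and weights chosen without looking at the summand.

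## 1 Introduction

A large summation can be estimated by splitting the data into strata and sampling each separately. The summands are unknown in advance, so Holmes, Gray and Isbell [1] split the argument space with a $kd$-tree and rely on continuity to keep the variance in each leaf small. Their sample complexity bound is expressed in terms of this variance. It leaves open whether another tree, another kind of partition, or an unrelated algorithm could do far better on the same data.

We answer this question for Lipschitz summands. There are two possible sources of loss, the use of strata and the use of a tree to form them, and they have different sizes. The table gives the worst case, over datasets and budgets $m$, of the factor in evaluations by which the best weighted design of each kind trails the best algorithm.

| Strata | Always at most | Sometimes at least |
|---|---|---|
| Leaves of an axis-parallel tree | $O(d^3\log^42d)$ | $\Omega(d^3/\log^2d)$ |
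| Arbitrary, possibly random | $O(\min\{d\log2d,\log 2m\})$ | $\Omega(d)$, at $\log m=\Theta(d)$ |

The contributions are thus two lower bounds on all algorithms, valid dataset by dataset, and two examples showing that they are nearly tight. No entry depends on the size or regularity of the dataset. In the example for trees, the winning algorithm is the estimator of [1] itself, run on strata that no small tree can imitate.

## 2 Problem definition and previous work

We study one flat summation, the stage at which stratification acts in [1]. Let $\mu$ be the empirical measure of $n$ points of $\mathbb R^d$, with support $X$. Let $\mathcal L$ be the functions on $X$ that are 1-Lipschitz for the Euclidean norm $|\cdot|$. An algorithm knows $\mu$, evaluates $f\in\mathcal L$ at up to $m$ points of $X$, and estimates $\mu f=\int f\,d\mu$. It may be adaptive, randomized and biased. Its *error* is its largest root mean square error over $\mathcal L$, and $e_m$ is the infimum of the errors of such algorithms.

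A *design* partitions $X$ into strata $S$. Each has an anchor $c_S\in S$, a positive probability vector $w_S$ on $S$, and a count $m_S\ge1$. With independent draws $x_{S,i}\sim w_S$, the estimate is

$$\sum_S\Big[\mu(S)f(c_S)+\frac1{m_S}\sum_{i=1}^{m_S}\frac{\mu(x_{S,i})}{w_S(x_{S,i})}\big(f(x_{S,i})-f(c_S)\big)\Big].$$

This is unbiased, with variance $\sum_S\tau_S(f)^2/m_S$, where $\tau_S(f)^2$ is the variance of one term of the inner sum. The *size* is $M=\sum m_S$, and at most $2M$ evaluations are made.

A design is *uniform* if $w_S=\mu(\cdot\mid S)$. The anchors then cancel, leaving the estimator of [1]. In a *tree design*, the strata are the nonempty leaves of a binary tree with tests $x_i\le a$. A *random* design of size $M$ is drawn, independently of $f$, from the designs of size at most $M$.

Two standard tools will be used throughout. The first is Bakhvalov's argument [2].

**Lemma 1.** *Let $\phi_i\ge0$ be 1-Lipschitz with disjoint supports, and let $b>0$. If $\sum_i\min(\mu\phi_i,b)\ge4mb$, then $e_m\ge b\sqrt m/2$.*

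*Proof.* Greedily form $2m$ groups whose truncated integrals total between $b$ and $2b$. Let $\Phi_j$ be the sum of group $j$, and let $f=\frac12\sum s_j\Phi_j$ with random signs. At most two of the $\phi_i$ are nonzero on any pair of points, so $f\in\mathcal L$. Each evaluation reveals at most one sign. At least $m$ signs remain independent and uniform, so $\mu f$ has conditional variance at least $mb^2/4$. □

In proving upper bounds we may assume $e_m>0$. Indeed, singleton leaves are exact and cheap if $|X|<4m$, and otherwise Lemma 1 applies to small spikes.

The second tool is sampling by distance to a center, as in [5, 6].

**Lemma 2.** *Partition $X$ into $N$ cells, and let $c(x)$ be an anchor in the cell of $x$. Let $h\ge0$, $Q=\mu h$ and $M\ge1$. Some design on these cells, of size at most $M+N$, has average variance at most $9Q^2/M$ for every random $f$ satisfying $E(f(x)-f(c(x)))^2\le h(x)^2$ for all $x$.*

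*Proof.* Let $\ell(x)\in\{1,2,4,\dots\}$ be least with $h(x)\le\ell(x)Q$. Then $\ell\le2n$ and $\mu\ell\le3$. Put $a_S=\int_S\ell\,d\mu$, $w_S(x)=\mu(x)\ell(x)/a_S$ and $m_S=\lceil Ma_S/3\rceil$. Bounding a variance by a second moment gives $E\tau_S^2\le a_S^2Q^2$, and summing gives the claim. □

If the cells are refined into $N'$ pieces on which $\ell$ is constant, the same calculation gives a uniform design of size at most $M+N'$.

**Previous work.** Earlier results come from two directions. In quadrature theory, cubical strata have the optimal rate on the cube in fixed dimension [2]. For general measures, Dereich, Müller-Gronbach and Ritter [3] bound $e_m$ above by quantization errors and below by their increments. These bounds agree in order when the quantization errors decay like a power. Corlay and Pagès [4] use quantizers as strata, and Axiotis et al. [5] bound sampling error by clustering cost. None of these compares trees with the best algorithm on an arbitrary dataset. Methods that refine strata using observed values, such as [7], count among our competing algorithms.

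Explainable clustering [8–12] compares the clustering cost of axis-parallel trees with that of unrestricted centers. The closest result is the $O(d\log^2d)$ ratio for $\ell_1$ medians of Esfandiari, Mirrokni and Narayanan [9]. We use the random threshold tree of [9–11], and our first example builds on the random centers of [8, 11, 12]. The new ingredient in our upper bound is a cost, $\psi$ below, that controls both the tree and $e_m$. Our lower bound must handle $d^3$ leaves per cluster.

## 3 Tree-stratified Monte Carlo

Let cuts $\{x_i=a\}$ arrive at times $t>0$ as a Poisson process with intensity $da\,dt$ for each coordinate $i$. The cuts up to time $t$ divide space into open boxes, and $B_t(x)$ denotes the box containing $x$. The cuts separating $x$ from $y$ have measure $\|x-y\|_1$, so the first of them arrives at a time $T(x,y)$ of mean $1/\|x-y\|_1$. For a nonempty set of centers $C$, define

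$$T_C(x)=\max_{c\in C}T(x,c),\qquad \psi_C(x)=1/E\,T_C(x),$$

with $\psi_C=0$ on $C$. For one center, $\psi_C$ is the $\ell_1$ distance. In general it also gives credit for having many centers nearby.

Independence of disjoint time windows gives $P(T_C>jt)\le P(T_C>t)^j$. Hence $ET_C\le t/P(T_C\le t)$, that is,

$$P(T_C(x)\le t)\le t\,\psi_C(x).\tag{1}$$

---
**Algorithm 1** Tree construction.

1. Put $\beta=32de_m/\sqrt m$. Choose a nonempty $C\subseteq X$ minimizing $\beta|C|+\mu\psi_C$.
2. Start with one leaf. As each cut arrives, use it to split every leaf that has centers on both sides.
3. Stop when each leaf has one center. Let $c(x)$ be the center in the leaf of $x$.
---

**Choice of centers.** Adding or deleting a center cannot improve step 1. Each of these facts produces functions for Lemma 1.

**Lemma 3.** *The centers satisfy $|C|=O(m)$ and $\mu\psi_C=O(d\sqrt m\,e_m)$.*

*Proof.* Write $T=T_C$, $\psi=\psi_C$ and $\Psi=\mu\psi$. For $x\in X\setminus C$, let $B(x)=B_{2T(x)}(x)$. These boxes are disjoint or equal. Indeed, if two meet and $T(x)\le T(y)$, then $y\in B_{T(x)}(x)$. That box has no center, so $T(y)=T(x)$.

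Call $x$ *good* if $1/8\le T(x)\psi(x)\le8$ and no cut passes within $\psi(x)/(256d)$ of $x$ by time $16/\psi(x)$. By (1), Markov's inequality and a count of cuts, each of the three requirements fails with probability at most $1/8$. Let $W_B$ be the integral of $\psi$ over the good points in box $B$. Then $E\sum_BW_B\ge5\Psi/8$. The functions $\operatorname{dist}(\cdot,\mathbb R^d\setminus B)$ have disjoint supports and integrals at least $W_B/(256d)$.

For $y\in X\setminus C$, let $p(x,y)$ be the probability that $x$ is good and $y\in B(x)$. On this event, adding the center $y$ increases $T(x)$ by at least $1/(8\psi(x))$. Therefore

$$\psi(x)-\psi_{C\cup\{y\}}(x)\ge\psi(x)\frac{p(x,y)}{8+p(x,y)}\ge\frac{\psi(x)p(x,y)}9 .$$

Minimality gives $\int\psi(x)p(x,y)\,d\mu(x)\le9\beta$, and so $E\sum_BW_B^2\le9\beta\Psi$. Since $\min(W,18\beta)\ge W-W^2/(72\beta)$, some outcome has $\sum_B\min(W_B,18\beta)\ge\Psi/2$. If $\Psi\ge144m\beta$, Lemma 1 with $b=18\beta/(256d)$ gives $e_m\ge\frac98e_m$. Hence $\Psi<144m\beta$.

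To count the centers, assume $|C|\ge2$ and use Voronoi bumps as in [3]:

$$\phi_c(x)=\frac1{2\sqrt d}\Big(\min_{c'\in C\setminus\{c\}}\|x-c'\|_1-\|x-c\|_1\Big)_+ .$$

These are 1-Lipschitz with disjoint supports. For $x\notin C$, put $a=ET_{C\setminus\{c\}}(x)$ and $\delta_c(x)=ET(x)-a$. Set $\delta_c=0$ on $C$. In each outcome at most one deletion changes $T(x)$, so $\sum_c\delta_c\psi^2\le\psi$. We claim that

$$\psi_{C\setminus\{c\}}-\psi\le4\delta_c\psi^2+3\sqrt d\,\phi_c.\tag{2}$$

On $C$ this follows because $\psi_{C\setminus\{c\}}$ is at most the $\ell_1$ distance to $C\setminus\{c\}$. Off $C$, the left side is $\delta_c\psi/a$, which is at most $4\delta_c\psi^2$ when $\delta_c\le3a$. When $\delta_c>3a$, we have $\|x-c\|_1\le1/\delta_c<1/(3a)$, while every other center has $\|x-c'\|_1\ge1/a$. Then $3\sqrt d\,\phi_c\ge1/a$, proving (2).

By minimality, the left side of (2) has integral at least $\beta$. By Lemma 1 and the choice of $\beta$, fewer than $4m$ centers have $3\sqrt d\,\mu\phi_c\ge\beta/2$. Each of the others has $\int4\delta_c\psi^2d\mu\ge\beta/2$, so there are at most $8\Psi/\beta=O(m)$ of them. □

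**Distance to the anchor.** An early cut can send a point to a distant center, and a direct estimate pays for this once at every length scale. To remove the dependence on the number of scales, we show that a cut does harm at only $O(\log 2d)$ scales unless a second early cut helps it.

We use two facts about Poisson processes [13]. The Harris inequality says that an increasing event and a decreasing event are nonpositively correlated. The Mecke formula says that an expected sum over distinct points of the process equals the intensity integral of the expected summand, with those points inserted into the process.

**Lemma 4.** *For every $x\in X$, $E\|x-c(x)\|_\infty=O(\psi_C(x)\log^22d)$.*

*Proof.* Fix $x\notin C$, and write $\psi=\psi_C(x)$, $T=T_C(x)$ and $c^*=c(x)$. All distances in this proof are in the maximum norm.

Let $\theta_z(s)$ be the first time that $B_t(z)$ lies within distance $s$ of $z$. It is the maximum of $2d$ independent exponentials of rate $s$. Thus $E\theta_z(s)^2\le\kappa^2/s^2$, where $\kappa=3+\ln2d$. Inserting cuts can only decrease $\theta_z(s)$ and $T$.

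Before time $T$, the centers in the leaf of $x$ are exactly those in $B_t(x)$. So $\|c^*-x\|>s$ implies $T\le\theta_x(s)$. The Harris inequality and (1) give

$$P(\|c^*-x\|>s)\le\sum_{j\ge0}P\Big(T\le\frac{(j+1)\kappa}s\Big)P\Big(\theta_x(s)\ge\frac{j\kappa}s\Big)\le\frac{4\kappa\psi}s.\tag{3}$$

Put $\rho=8\kappa\psi$ and $t_0=1/(2\psi)$. We have $P(T>t_0)\ge1/2$ and $P(\theta_x(\rho)>t_0)\le1/4$. So with probability at least $1/4$, the box $B_{t_0}(x)$ contains a center within $\rho$ of $x$. In particular, we can fix a center $c_0$ within $\rho$ of $x$.

For a cut $H$, let $c_H$ be the nearest center on the side of $x$, and let $v(H)$ be its distance from $x$, infinite if there is none. With probability at least $1/4$, no cut with $v(H)>\rho$ arrives by time $t_0$. Such cuts therefore have measure at most $2\psi\ln4\le3\psi$.

Now suppose $s<\|c^*-x\|\le2s$, where $s\ge2\rho$. Centers sharing a leaf have not been separated by any cut. Hence $c_0$ is removed from the leaf of $x$ by time $\theta_{c_0}(s/2)$, by a cut $H$ with $v(H)\le2s$. If also $v(H)\le s/(2d\kappa)$, a different cut removes $c_H$ by time $\theta_{c_H}(s/2)$. The candidates for that second cut have measure $\|x-c_H\|_1\le d\,v(H)$.

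Apply the Mecke formula to the pair of cuts when $v(H)\le s/(2d\kappa)$, and to $H$ alone otherwise. Insertion only decreases the times $\theta$, so Cauchy–Schwarz gives

$$P(s<\|c^*-x\|\le2s)\le\frac{2\kappa}s\int\mathbf 1\{v(H)\le2s\}\min\Big(1,\frac{2d\kappa\,v(H)}s\Big)dH.\tag{4}$$

The integral runs over cuts separating $x$ from $c_0$, which have measure at most $d\rho$.

Let $s_0=2d^2\kappa\rho$. Multiply (4) by $2s$ and sum over $s=s_0,2s_0,4s_0,\dots$. If $v(H)\le\rho$, the integrands sum to at most $2/d$. Otherwise they sum to $O(\log(d\kappa))=O(\kappa)$. The total is at most $8\kappa\rho+O(\kappa^2\psi)=O(\kappa^2\psi)$. Finally, integrating (3) gives $E\min(\|c^*-x\|,s_0)=O(\kappa^2\psi)$. □

**Theorem 1.** *For every dataset in $\mathbb R^d$ and every $m\ge1$, some tree design with $O(m)$ leaves and size $O(md^3\log^42d)$ has error at most $e_m$. So does some uniform tree design of size $O(md^3\log^42d+md\log2n)$.*

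*Proof.* Let $h(x)=\sqrt d\,\|x-c(x)\|_\infty$, which bounds $|f(x)-f(c(x))|$ for $f\in\mathcal L$. By Lemmas 3 and 4, some outcome of Algorithm 1 has

$$Q=\mu h=O(d^{3/2}\sqrt m\,e_m\log^22d).$$

Apply Lemma 2 with $M=1+9Q^2/e_m^2$. Within a leaf, the $O(\log2n)$ level sets of $\ell$ lie between concentric cubes. Each can be peeled off with $2d$ cuts, which gives the uniform design. □

## 4 Freely stratified Monte Carlo

Without the tree constraint, strata need not have small diameter. It is enough that summands concentrate on them. We first fix a finitely supported distribution on $\mathcal L$ and work with the pseudometric

$$D(x,y)=\big(E(f(x)-f(y))^2\big)^{1/2}\le|x-y|.$$

The minimax theorem will later remove this distribution. Balls for $D$ are called $D$-balls, and all other distances are Euclidean. The first lemma adapts the passage from expansion to concentration in [14].

**Lemma 5.** *Let $\nu$ be a probability measure on $Y\subseteq X$, and let $t>0$. Either two subsets of $Y$ of mass at least $1/8$ are more than $t$ apart, or a $D$-ball of radius $6t$ centered in $Y$ has mass at least $1/2$.*

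*Proof.* Suppose the first alternative fails. Let $N(A)$ be the points of $Y$ within $t$ of $A$. Choose $A$ inclusion-maximal subject to $\nu(A)\le1/4$ and $\nu(N(A))\le2\nu(A)$. The set $U=Y\setminus N(A)$ has mass at least $1/2$. Hence $\nu(A)<1/8$, and in fact $\nu(U)>3/4$. By maximality, every $A'\subseteq U$ of mass at most $1/8$ has $\nu(N(A')\cap U)\ge2\nu(A')$.

Let $f\in\mathcal L$ have median $a$, and put $U_j=U\cap\{f>a+jt\}$. Then $\nu(U_1)<1/8$ and $N(U_{j+1})\cap U\subseteq U_j$, so $\nu(U_j)\le2^{-j-2}$ for $j\ge1$. The lower tail is bounded in the same way. Thus

$$\int_U(f-a)^2d\nu\le t^2\Big(1+\sum_{j\ge1}(2j+1)2^{-j-1}\Big)=\tfrac72t^2 .$$

It follows that $\iint_{U\times U}D^2\,d\nu\,d\nu\le7t^2\nu(U)$. Some $c\in U$ therefore has $\int_UD(x,c)^2d\nu\le7t^2$, and its ball has mass at least $3/4-7/36>1/2$. □

**Smooth splits.** Making $k$ successive hard splits would leave room for gaps of order $t/k$. Smooth splits allow $t/\sqrt k$, because their first-order effects cancel.

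Let $A_0,A_1$ be at least $t$ apart. In units where $t=1$, take the Lasry–Lions regularization [15]

$$g(x)=\sup_z\big[g_0(z)-2|x-z|^2\big],\qquad g_0=\min\big(1,\operatorname{dist}(\cdot,A_0)^2\big).$$

Then $0\le g\le1$, with $g=0$ on $A_0$ and $g=1$ on $A_1$. The function $g+2|x|^2$ is a supremum of affine functions. The function

$$g-2|x|^2=\sup_z\big[g_0(z)-|z|^2-|z-2x|^2\big]$$

is concave, since the bracket is jointly concave in $(x,z)$. So $g$ is differentiable, with first-order Taylor remainder at most $2|y-x|^2$ in absolute value. Nonnegativity then gives $|\nabla g|^2\le8g$. In the original units, with $\eta=2r^2/t^2$, $v=r\nabla g(x)$ and $|u|\le1$,

$$|g(x+ru)-g(x)-\langle v,u\rangle|\le\eta,\qquad|v|^2\le4\eta g(x).\tag{5}$$

The next proof alternates splitting with removal of dense balls, as in data-dependent hashing [16]. It also uses Pinelis's $\cosh$ potential [17] and Kleinberg–Tardos rounding [18].

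**Lemma 6.** *Let $Y\subseteq X$ and $t,\gamma>0$. Suppose every $D$-ball of radius $7t$ centered in $Y$ has $\mu$-mass at most $\gamma$. Let $k\ge1$ be an integer with $\mu(Y)\le\gamma e^{k/600}/28$. Then $Y$ contains pieces of mass at most $\gamma$ each, pairwise more than $r=t/\sqrt{28k}$ apart, with total mass at least $\mu(Y)/28$.*

*Proof.* We build a partition of unity, starting from one active function $p=1$. In each of $k$ rounds, apply Lemma 5 for every active $p$, with $\nu\propto\sqrt p\,\mu$ on $Y$.

- *Split.* Given two separated sets, take their function $g$. Replace $p$ by the active functions $pq_+$ and $pq_-$, where $q_+=(1+g)/3$ and $q_-=1-q_+$.
- *Peel.* Given a ball, take $g=1$ on it and $g=0$ on the points of $Y$ outside the concentric $D$-ball of radius $7t$. Retire $pg/2$ and keep $p(1-g/2)$ active.

Consider the sum of $(\int_Y\sqrt p\,d\mu)^2$ over active functions. A peel multiplies a term by at most $\int(1-g/2)\,d\nu\le3/4$. A split multiplies it by

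$$\iint\sum_\pm\sqrt{q_\pm(x)q_\pm(y)}\,d\nu\,d\nu\le1-\frac2{64}\Big(1-\frac{2\sqrt2}3\Big)\le1-\frac1{600}.$$

So at the end,

$$\sum_{p\text{ active}}\Big(\int_Y\sqrt p\,d\mu\Big)^2\le\frac{\gamma\mu(Y)}{28}.\tag{6}$$

Next fix $x$, and note that $\eta=1/(14k)$. We attach to each function a pair $(a,\zeta)$ such that $p(x+ru)\le ae^{\langle\zeta,u\rangle}$ for $|u|\le1$, starting with $(1,0)$.

At a split, (5) allows the pairs $(aq_\pm(x)e^\eta,\zeta+\xi_\pm)$, where $\xi_\pm=\pm v/(3q_\pm(x))$. Here $\sum_\pm q_\pm(x)\xi_\pm=0$ and $|\xi_\pm|^2\le4\eta\le1$. The Hessian of $\cosh|\zeta|$ has norm at most $\cosh|\zeta|$, so Taylor's theorem gives

$$\sum_\pm q_\pm(x)\cosh|\zeta+\xi_\pm|\le(1+6\eta)\cosh|\zeta|.$$

At a peel, (5) gives $g(x)/2-3\eta\le g(x+ru)\le2g(x)+2\eta$. Keep $\zeta$, and multiply $a$ by $g(x)+\eta$ for the retired function and by $1-g(x)/4+3\eta/2$ for the active one.

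In both cases the sum of $a\cosh|\zeta|$, with retired functions weighted by $1/4$, grows by a factor of at most $e^{7\eta}$ per round. Hence the final functions satisfy

$$\sum_p\ \sup_{|y-x|\le r}p(y)\le8e^{1/2}<14,\qquad\sum_pp(x)=1.\tag{7}$$

Now draw independent sets $G_i=\{y\in Y:p_i(y)>u_i\}$, where $p_i$ is a uniformly chosen final function and $u_i$ is uniform on $[0,1]$. The $i$th piece is $G_i$ minus all points within $r$ of an earlier $G_j$. A point is covered if the first set that comes within $r$ of it contains it. By (7), this has probability at least $1/14$.

Pieces from retired functions lie in $D$-balls of radius $7t$, so they have mass at most $\gamma$. Points $x,y$ share a piece from an active function with probability at most $\sum_{p\text{ active}}\min(p(x),p(y))$, as one sees by considering the first set containing $x$. By (6), the squared masses of these pieces have expected sum at most $\gamma\mu(Y)/28$. Discarding those heavier than $\gamma$ loses expected mass at most $\mu(Y)/28$, and leaves at least $\mu(Y)/28$. □

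**Theorem 2.** *For every dataset in $\mathbb R^d$ and every $m\ge1$, some random design of size $O(m\min\{d\log2d,\log2m\})$ has error at most $e_m$. It can be made uniform by adding $O(m\log2n)$ to its size.*

*Proof.* Let $K=2000$ and $k=\lceil600\ln(28\min\{Km,d^{2d}\})\rceil$. We find at most $Km$ centers whose mean $D$-distance $Q$ from the data is $O(\sqrt{km}\,e_m)$. This is immediate if there are at most $Km$ classes of points at $D$-distance zero, so assume there are more.

Following [19, 20], define radii $R(x)$ by

$$\int(R(x)-D(x,y))_+\,d\mu(y)=\beta.$$

The triangle inequality shows that $R$ is 1-Lipschitz for $D$. As $\beta$ runs from $0$ to $\infty$, the ratio $\mu R/\beta$ moves continuously from the number of classes to 1. Choose $\beta$ so that $\mu R=Km\beta$.

Scan the points by increasing $R$, keeping $x$ if its $D$-ball of radius $R(x)$ misses all balls kept so far. Every $x$ is within $D$-distance $2R(x)$ of a kept center. The integral of $R$ over a kept ball is at least $\beta$, because $R(y)\ge R(x)-D(x,y)$. So there are at most $Km$ centers, and $Q\le2Km\beta$.

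It remains to bound $\beta$. Let $Y_j=\{2^j\le R<2^{j+1}\}$, and keep one parity of $j$ for which $\sum_j2^j\mu(Y_j)\ge Km\beta/4$. Put

$$t_j=2^j/14,\qquad\gamma_j=2\beta/2^j,\qquad r_j=t_j/\sqrt{28k}.$$

By the definition of $R$, the $D$-balls of radius $7t_j$ centered in $Y_j$ have mass at most $\gamma_j$.

By averaging over shifts, choose a grid of side $4dr_j$ so that half the mass of $Y_j$ is more than $r_j$ from its walls. Let $Y$ be the surviving points in one cube. That cube splits into $d^{2d}$ subcubes of diameter at most $t_j$, so $\mu(Y)\le d^{2d}\gamma_j$. Also $\mu(Y)\le\mu R/2^j\le Km\gamma_j$. Lemma 6 therefore applies in every cube. It yields pieces more than $r_j$ apart, of total mass at least $\mu(Y_j)/56$.

Kept levels $j<j'$ are at least $2^{j'-1}>r_{j'}$ apart, since $R$ is Lipschitz. Thus the functions $(r_j/2-\operatorname{dist}(\cdot,P))_+$, over all pieces $P$, have disjoint supports. Each has integral at least $r_j\mu(P)/2$. These numbers are at most $b=\beta/(14\sqrt{28k})$, and they sum to at least $Kmb/448\ge4mb$. Lemma 1 gives $\beta=O(\sqrt{k/m}\,e_m)$, as required.

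Assign each point to a $D$-nearest center and apply Lemma 2. For every distribution on summands, we obtain a design of size $O(km)$ with average variance at most $e_m^2$. Refining by $\ell$ gives a uniform one with $O(m\log2n)$ strata.

Modulo constants, $\mathcal L$ is a polytope and variance is convex on it, so only its finitely many vertices matter. For fixed $M$, the designs of Lemma 2 also range over a finite set. The minimax theorem gives a single random design with mean square error at most $e_m^2$ on all of $\mathcal L$. □

## 5 Examples

We now show that the two speedups nearly occur. Both examples rest on one variance bound. It holds even if the counts $m_S$ are set in advance with full knowledge of $f$, so it covers the ideal allocation that the algorithm of [1] tries to learn.

**Lemma 7.** *Let $F:X\to\mathbb R^N$ be such that $\langle s,F\rangle\in\mathcal L$ for every sign vector $s$. Consider a random design of size $M$. Suppose that, in every realization and for all lines $\Lambda_S$,*

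$$\sum_S\int_S\operatorname{dist}(F(x),\Lambda_S)\,d\mu\ge\Delta.$$

*Then its squared error is at least $\Delta^2/(3M)$.*

*Proof.* For $x\sim w_S$, let $V=\frac{\mu(x)}{w_S(x)}(F(x)-F(c_S))$ and $I=EV$. For uniform random signs, Khintchine's inequality gives

$$E_s\tau_S(\langle s,F\rangle)\ge E_sE_x|\langle s,V-I\rangle|\ge\frac{E_x|V-I|}{\sqrt3}\ge\frac1{\sqrt3}\int_S\operatorname{dist}\big(F,\,F(c_S)+\mathbb RI\big)\,d\mu .$$

Sum over $S$, use $\sum\tau_S^2/m_S\ge(\sum\tau_S)^2/M$, and average over the signs and the design. □

**Speedup over trees.** The first dataset consists of tight clusters that are far apart but overlap in every coordinate. A tree shatters them before it can tell them apart.

**Theorem 3.** *For all large $d$ and $m=\lfloor e^{d/300}\rfloor$, there is a dataset of $m(2d)^d$ points in $\mathbb R^d$ on which a uniform design of size $m$ has error at most $m^{-1/2}$. Every random tree design with error at most $m^{-1/2}$ on this dataset has size $\Omega(md^3/\log^2d)$.*

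*Proof.* Put $L=\lfloor\ln m/(32\ln d)\rfloor=\Theta(d/\log d)$ and $\alpha=1/(4L)$. Draw $z_1,\dots,z_m$ independently and uniformly from $\{0,\dots,L-1\}^d$. Cluster $a$ is

$$X_a=z_a+\{0,\tfrac1d,\dots,\tfrac{2d-1}d\}^d,$$

and $\nu_a$ is the uniform measure on it. All clusters lie in a fixed grid with $(L+1)d\le d^2$ values per coordinate. A *box* is a product of intervals of this grid.

The uniform measure on a cube of side 2 has Poincaré constant $4/\pi^2$, and it couples with $\nu_a$ within distance $d^{-1/2}$. Extending $f\in\mathcal L$ to a 1-Lipschitz function on $\mathbb R^d$, we see that its standard deviation on each cluster is at most $2/\pi+d^{-1/2}\le1$. One sample per cluster therefore gives error at most $m^{-1/2}$.

Let $p(B)=E\nu_1(B)$, a probability measure on the grid. We claim that every box satisfies

$$E\nu_1(B)^2\le p(B)^{1+\alpha}.\tag{8}$$

Both sides factor over coordinates, so consider one coordinate. Let $g(z)$ be the fraction of the cluster at offset $z$ that lies in the given interval, and let $p=Eg>0$. Adjacent offsets share half their points, so $|g(z+1)-g(z)|\le1/2$. There are three cases.

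- If $G=\max g\le3/4$, then $p\ge G/L$ and $L^{-\alpha}\ge0.9\ge G^{1-\alpha}$. So $p^\alpha\ge G$ and $Eg^2\le pG\le p^{1+\alpha}$.
- If $\min g\ge1/4$, then $p-Eg^2\ge(1-p)/4\ge\alpha p\ln(1/p)$.
- Otherwise $g$ takes a value in $[1/4,3/4]$, so $p-Eg^2\ge3/(16L)\ge\alpha p\ln(1/p)$.

Since $p^{1+\alpha}\ge p-\alpha p\ln(1/p)$, this proves (8).

We now fix the offsets. A variable $Y\in[0,1]$ has $Ee^Y\le e^{2EY}$, and there are at most $d^{4d}$ boxes. By Markov's inequality and a union bound, with probability $1-o(1)$ every box satisfies

$$\sum_a\nu_a(B)^2\le2m\,p(B)^{1+\alpha}+d^2.\tag{9}$$

Each squared coordinate difference of two offsets has mean at least $L^2/8$. Hoeffding's inequality gives $P(|z_a-z_b|<L\sqrt d/4)\le e^{-d/128}$. So with probability $1-o(1)$, all clusters are at least $L\sqrt d/4-2\sqrt d\ge L\sqrt d/8$ apart. Fix an outcome with both properties.

Consider a tree with at most $M\le d^3m$ nonempty leaves. After deleting tests that leave one side without grid points, its depth is less than $d^3$. Call a node *light* if its box has $p(B)\le m^{-1/2}$. Each depth has at most $\sqrt m$ other nodes, so there are at most $2d^3\sqrt m$ maximal light nodes. They are disjoint and contain all light leaves. Subdivision only decreases the sum of squares, so (9) gives

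$$\sum_{S\text{ light}}\sum_a\nu_a(S)^2\le2m^{1-\alpha/2}+2d^5\sqrt m\le3md^{-4}.$$

At most $\sqrt m$ leaves are not light. By Cauchy–Schwarz,

$$\sum_S\max_a\mu(S\cap X_a)\le\frac{\sqrt m+\sqrt{3Mm}/d^2}m\le\frac14.$$

Thus any choice of two clusters per leaf misses at least half of the total mass.

Define $F=(L\sqrt d/16)\,\mathbf e_a$ on $X_a$, where the $\mathbf e_a$ are orthonormal. The separation of the clusters gives $\langle s,F\rangle\in\mathcal L$. A line passes within $1/2$ of at most two of the $\mathbf e_a$. Otherwise one of three would lie within 1 of the segment joining the other two, whereas that distance is $\sqrt{3/2}$.

Lemma 7 therefore applies with $\Delta=L\sqrt d/64$. Error at most $m^{-1/2}$ requires either $M>d^3m$ or $M=\Omega(mL^2d)$. □

**Speedup over all strata.** The second dataset is a regular grid, where the classical method of fitted control variates beats every partition.

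**Theorem 4.** *For all large $d$, let the dataset be the centers of the $d^d$ equal subcubes of $[0,1]^d$, and let $m=2\cdot8^d+1$. Every random design with error at most $e_m$ has size $\Omega(md)=\Omega(m\log m)$.*

*Proof.* Extend $f\in\mathcal L$ to a step function $\bar f$, constant on subcubes, and to a 1-Lipschitz function $\tilde f$. These differ by at most $1/(2\sqrt d)$. The coefficients $a_\xi$ of $\tilde f$ in the orthonormal cosine basis satisfy $\pi^2\sum|\xi|^2a_\xi^2\le1$. So $\bar f$ is within $d^{-1/2}$ in $L_2$ of the span of the frequencies with $|\xi|^2\le d$. There are at most $\binom{2d}d\le4^d$ of these.

Subtract one evaluated value, so that $|\bar f|\le\sqrt d$. Estimate all these coefficients of $\bar f$ from $8^d$ uniform samples, each with variance at most $d/8^d$. Integrate the fitted function exactly, and estimate the residual with $8^d$ fresh samples. This shows

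$$e_m^2\le8^{-d}\big(1/d+d\,2^{-d}\big)=O\big(1/(md)\big).$$

For the lower bound, take $F(x)=x/\sqrt d$ and $\delta=1/200$. The points of $F(X)$ within $\delta$ of a line are covered by 200 balls of radius $2\delta$. The subcubes corresponding to one such ball lie in a ball of radius $3\delta\sqrt d$, whose volume is at most $(3\delta\sqrt{2\pi e})^d\le(13\delta)^d$. So $9^d$ lines come within $\delta$ of less than half the mass. For $M\le9^d$, Lemma 7 applies with $\Delta=\delta/2$ and gives squared error $\Omega(1/M)$. Since $9^d\ge md$ for large $d$, the theorem follows. □

**Dataset size.** For uniform designs, some dependence on $n$ is unavoidable even on the line. Let $n=2^L$, and place mass $2^{-i}$ at $2^i$ for $1\le i\le L$ and mass $2^{-L}$ at 0. One stratum anchored at 0, with $w$ equal on all sites, shows that $e_2\le L+1$.

A uniform design of size $M\le L/2$ puts two sites $2^i,2^j$ with $j-i\ge L/M-1$ in one stratum. For $f(x)=x$, that stratum has

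$$\tau_S^2\ge2^{-i-j}(2^j-2^i)^2\ge2^{L/M-3}.$$

Matching $e_2$ therefore requires $M=\Omega(\log n/\log\log n)$.

## 6 Conclusion

For a flat sum of Lipschitz terms, the largest possible saving in evaluations over the best weighted axis-parallel tree is $d^3$, up to powers of $\log d$. Over the best random weighted stratification it is $d$, up to one factor of $\log d$, and it has exact order $\log m$ when the dimension is unrestricted.

The upper bounds assert that good designs exist. They do not bound construction time, and they do not certify the highest-variance splitting rule of [1]. Finding comparably good trees quickly, closing the logarithmic gaps, and determining the exponent for oblique cuts remain open.

## References

[1] M. P. Holmes, A. G. Gray, and C. L. Isbell, Jr. Ultrafast Monte Carlo for kernel estimators and generalized statistical summations. In *NIPS*, 2007.

[2] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

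[3] S. Dereich, T. Müller-Gronbach, and K. Ritter. Infinite-dimensional quadrature and quantization. arXiv:math/0601240, 2006.

[4] S. Corlay and G. Pagès. Functional quantization-based stratified sampling methods. arXiv:1008.4441, 2010.

[5] K. Axiotis et al. Data-efficient learning via clustering-based sensitivity sampling: Foundation models and beyond. arXiv:2402.17327, 2024.

[6] K. Chen. On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 2009.

[7] A. Carpentier and R. Munos. Toward optimal stratification for stratified Monte-Carlo integration. arXiv:1303.2892, 2013.

[8] S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable k-means and k-medians clustering. In *ICML*, 2020.

[9] H. Esfandiari, V. Mirrokni, and S. Narayanan. Almost tight approximation algorithms for explainable clustering. In *SODA*, 2022.

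[10] B. Gamlath, X. Jia, A. Polak, and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. In *NeurIPS*, 2021.

[11] K. Makarychev and L. Shan. Near-optimal algorithms for explainable k-medians and k-means. In *ICML*, 2021.

[12] K. Makarychev and L. Shan. Explainable k-means: Don't be greedy, plant bigger trees! In *STOC*, 2022.

[13] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[14] M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.

[15] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

[16] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. In *STOC*, 2018.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

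[18] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

[19] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

[20] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. In *ICALP*, 2005.
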